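# Differentially Private Covariance Estimation in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal error for releasing the covariance matrix of $n$ points in the unit ball of $\mathbb R^d$ under $\epsilon$-differential privacy is known. Existing algorithms reach it in polynomial time by sampling from high-dimensional log-concave distributions. We show that the same error can be reached faster than the data can be read. For $n\le d^2/\epsilon$, our algorithm attains the minimax Frobenius error in expected time $O(\epsilon\,\mathrm{nnz}(X))$, where $\mathrm{nnz}(X)$ counts the nonzero entries of the data. Its running time remains linear up to $n=d^2/\epsilon^2$. A polylogarithmic overhead gives the optimal spectral error, and a thresholding step then improves the main theorem of Amin et al. [2019] for every spectrum. In the first range the algorithm inspects $O(\epsilon n)$ records, and we prove a matching lower bound for private algorithms.

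## 1 Introduction

Differential privacy [Dwork et al., 2006] allows a data holder to publish a summary once and let analysts use it as often as they like. For least squares and principal component analysis, the natural summary is the covariance matrix. Given $X\in\mathbb R^{d\times n}$ with columns of norm at most one, the task is to approximate $C=XX^\top$ while revealing little about any one column. We work throughout with pure $\epsilon$-differential privacy.

Amin et al. [2019] estimate the eigenvectors of $C$ one after another. Their main result (Theorem 2 there) states that a budget split as $\epsilon=\epsilon_0+\dots+\epsilon_d$ gives

$$\|C-\hat C\|_F\le\tilde O\left(\sqrt{\sum_{i=1}^d\frac{d\lambda_i(C)}{\epsilon_i}}+\frac{\sqrt d}{\epsilon_0}\right).\tag{1}$$

Later work removed the loss caused by splitting the budget [Nikolov, 2023, d'Orsi and Novikov, 2025, d'Orsi et al., 2026]. For $\epsilon\le1$, the minimax Frobenius error is now known to be of order

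$$\min\left\{n,\ \sqrt{nd/\epsilon},\ d^{3/2}/\epsilon\right\}.\tag{2}$$

The order of the worst-case error is therefore settled, but its computational cost is not. The best algorithm takes $C$ as input, and merely forming $C$ from dense data takes $\Theta(nd^2)$ operations by the standard method.

In this work we attain (2) without forming $C$. We sample a fraction of the columns and replace each outer product $xx^\top$ by an unbiased estimate with about as many nonzero entries as $x$. These estimates can be far larger than $xx^\top$, so a sensitivity argument would demand far too much noise. We instead average the noise density over the random estimate, and show that a suitable density barely changes at any point. Sampling is then free, up to constants, in both privacy and accuracy.

Our results, stated here for $\epsilon\le 1$ and constant failure probability, are as follows:

- We attain (2) in one pass and expected time $O((\epsilon+\epsilon^2n/d^2)\,\mathrm{nnz}(X))$, storing $O(\min\{d^2,\epsilon n\})$ numbers. These bounds hide no logarithms (Theorem 2).
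- With a polylogarithmic overhead we attain spectral error $O(d/\epsilon)$. Thresholding then gives a bound at least as strong as (1) with every $\epsilon_i$ replaced by the whole budget (Corollary 1).
- If $C$ is already available, the optimal spectral error costs only $O(d^2)$ further time, for every $n$ (Corollary 2).
- For $d\lesssim\epsilon n\le d^2$, every private algorithm attaining (2) must inspect $\Omega(\epsilon n)$ columns, although $O(\epsilon n/d)$ suffice without privacy (Theorem 3).

### 1.1 Database Sanitization in Factored Form

On sparse data our running time can be smaller than $d^2$, so the estimate must be described compactly. We release a $d\times m$ matrix $\tilde W$ and an $m\times m$ matrix $\tilde M$, which stand for $\tilde W(\tilde M+2\tau I)^{-1}\tilde W^\top$ with a public $\tau$. In the basic version $m=\lceil\epsilon n/d\rceil$. Expanding the product takes $O(d^2m)=O(\epsilon nd)$ operations, so on dense data even the explicit matrix is available within our time bound.

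The release can be reused for any number of ridge regressions. Let $w_\alpha$ and $\hat w_\alpha$ be the models computed from $C$ and from an estimate $\hat C$ with regularization $\alpha$. Lemma 1 of Amin et al. [2019] implies

$$\|w_\alpha-\hat w_\alpha\|_2\le\frac{\|C-\hat C\|_2\,(1+\|\hat w_\alpha\|_2)}{\lambda_{\min}(C)+2\alpha n}.$$

For this reason we bound the spectral error as well as the Frobenius error.

### 1.2 Related Work

Dong et al. [2022] improved (1) in the worst case by privatizing eigenvalues and eigenvectors separately. Nikolov [2023] obtained the rate (2) by combining a random projection with the $K$-norm mechanism of Hardt and Talwar [2010]. Chen et al. [2026] recover this rate for two-way marginals in polynomial time by sketching and decoding.

The closest results are those of d'Orsi and Novikov [2025] and d'Orsi et al. [2026]. They add noise with density proportional to $\exp(-c\epsilon\|Z\|_*)$ to $C$ and then shrink the singular values. The second paper proves that this is optimal in every Schatten norm. Their algorithm runs in polynomial time once $C$ has been computed. Zare Moayedi et al. [2026] give a purely private mechanism that is close to the Gaussian mechanism on average over sub-Gaussian data. Upadhyay [2018] studies fast private sketches under $(\epsilon,\delta)$-differential privacy.

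We borrow several ideas. Entry sampling for matrices and their products goes back to Cohen and Lewis [1999] and Achlioptas and McSherry [2007]. Our weights combine two sampling schemes in the manner of Veach and Guibas [1995]. Chen et al. [2023] showed that sampling coordinates preserves the accuracy of the Gaussian mechanism for mean estimation under $(\epsilon,\delta)$-differential privacy. Theorem 1 establishes a phenomenon of this kind for pure privacy and matrix norms. We reconstruct by a regularized Nyström formula (see Tropp et al. [2017]), using the sparse embeddings of Clarkson and Woodruff [2013] and Kane and Nelson [2014].

Finally, Blocki et al. [2024] used fingerprinting codes to exhibit a problem for which privacy rules out sublinear time. Our lower bound instead modifies the packing argument of Hardt and Talwar [2010].

## 2 Preliminaries

The columns of $X$ are $x_1,\dots,x_n$, and $x(a)$ is the $a$-th entry of $x$. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius, nuclear and Schatten norms. Eigenvalues are listed in decreasing order. Constants in $O(\cdot)$ are absolute.

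Two data matrices are neighbors if they differ in one column. An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr(\mathcal A(X)\in\mathcal O)\le e^\epsilon\Pr(\mathcal A(X')\in\mathcal O)$ for all neighbors and all events $\mathcal O$. Privacy parameters add under composition and are unaffected by post-processing.

**Model of Computation.** Real arithmetic and draws from the uniform, Gaussian and exponential distributions have unit cost. An $m\times m$ eigendecomposition, needed only in Corollary 1, costs $O(m^3)$. Columns are stored as lists of nonzero entries, and columns that we skip cost nothing. We let $\mathrm{nnz}(X)$ count the nonzero entries, charging at least one per column. As usual, the privacy guarantee concerns the output and not the running time.

**Sparse Embeddings.** A CountSketch is a $d\times k$ matrix with independent rows, each having a single uniform sign in an independent uniform position. An $(s,k)$-sketch is the $d\times sk$ matrix $\Phi=s^{-1/2}[\Phi_1,\dots,\Phi_s]$ formed from $s$ independent CountSketches.

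**Random Matrices.** A $d_1\times d_2$ standard Gaussian matrix has spectral norm at most $\sqrt{d_1}+\sqrt{d_2}+\sqrt{2\gamma}$ with probability at least $1-e^{-\gamma}$ [Davidson and Szarek, 2001]. We use three further published inequalities.

**Lemma 1** (Latała [2005])**.** *If $Y$ has independent centered entries, then*

$$\mathbb E\|Y\|_2=O\Big(\max_a\big(\textstyle\sum_b\mathbb EY_{ab}^2\big)^{1/2}+\max_b\big(\sum_a\mathbb EY_{ab}^2\big)^{1/2}+\big(\sum_{a,b}\mathbb EY_{ab}^4\big)^{1/4}\Big).$$

**Lemma 2** (Reynaud-Bouret [2003], specialized to matrices)**.** *Let $Y=\sum_j(N_j-r_j)A_j$ be a finite sum with independent $N_j\sim\mathrm{Poi}(r_j)$ and fixed matrices satisfying $\|A_j\|_2\le R$. Suppose $\sum_jr_j(u^\top A_jw)^2\le V$ for all unit vectors $u,w$. Then with probability at least $1-e^{-\gamma}$,*

$$\|Y\|_2=O\big(\mathbb E\|Y\|_2+\sqrt{V\gamma}+R\gamma\big).$$

**Lemma 3** (Matrix Bernstein; Tropp [2012])**.** *Let $Y_j$ be independent centered $d_1\times d_2$ matrices with $\|Y_j\|_2\le R$. Suppose $\sum_j\mathbb EY_jY_j^\top$ and $\sum_j\mathbb EY_j^\top Y_j$ have spectral norm at most $V$. Then*

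$$\Pr\Big(\big\|\textstyle\sum_jY_j\big\|_2\ge y\Big)\le(d_1+d_2)\exp\Big(-\dfrac{y^2/2}{V+Ry/3}\Big).$$

## 3 Entry Sampling for Covariance Estimation

Our basic routine, Algorithm 1, privately estimates a sum $\sum_ix_iy_i^\top$. It samples records, samples entries of their outer products, and adds noise. The noise is a Gaussian matrix plus a geometric number of random rank-one terms. These terms are absent with probability $1-e^{-D}$, but they give the density the tails that pure privacy requires. Section 3.2 shows how to perform step 1 without visiting every entry.

---

**Algorithm 1** Sampled Product

**Input:** pairs $(x_i,y_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with norms at most one, privacy parameter $\epsilon$, rate $\rho\ge\epsilon$.

1. Set $S=0$. For each $i$, draw $\xi_i\sim\mathrm{Poi}(\rho)$. If $\xi_i>0$, then independently for each $(a,b)$ with $x_i(a)y_i(b)\ne0$:

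   (a) Let $r_{iab}=x_i(a)^2+y_i(b)^2$ and $v_{iab}=x_i(a)y_i(b)/r_{iab}$.

   (b) Draw $N_{iab}\sim\mathrm{Poi}(\xi_ir_{iab})$ and add $N_{iab}v_{iab}/\rho$ to $S_{ab}$.

2. Let $D=d_1+d_2$, $t=32D/\epsilon$ and $\sigma=t/\sqrt D$. Independently draw $G\in\mathbb R^{d_1\times d_2}$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries, an integer $J\ge0$ with $\Pr(J\ge j)=e^{-Dj}$, and uniform unit vectors $u_j\in\mathbb R^{d_1}$, $w_j\in\mathbb R^{d_2}$.

3. Output $S+Z$, where $Z=G+t\sum_{j=1}^Ju_jw_j^\top$.

---

The sampling weights are chosen so that

$$r_{iab}v_{iab}=x_i(a)y_i(b),\qquad|v_{iab}|\le\tfrac12,\qquad r_{iab}v_{iab}^2\le\min\{x_i(a)^2,y_i(b)^2\}.\tag{3}$$

Algorithm 2 applies this routine directly when there is enough data to pay for $d^2$ noise entries. Otherwise it estimates $C\Phi$ and $\Phi^\top C\Phi$ for a narrow sketch $\Phi$. The absolute constant $K\ge1$ is fixed in Appendix B.

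---

**Algorithm 2** Sampled Covariance

**Input:** $X\in\mathbb R^{d\times n}$, privacy parameter $\epsilon>0$, $\beta\in(0,1)$, integer $s\ge1$.

Let $\ell=\log(e/\beta)$, $\ \rho=\epsilon+\epsilon^2n\ell/d^2$, $\ k=\lceil\epsilon n/d\rceil$, $\ m=sk$, and $\tau=K(d+\ell)/\epsilon$.

1. If $\epsilon n<d$, output $\tilde C=0$.

2. Otherwise, if $m\ge d$, run Algorithm 1 on $(x_i,x_i)$ with parameters $\epsilon,\rho$. Output the symmetric part $\tilde C$ of the result.

3. Otherwise:

   (a) Draw an $(s,k)$-sketch $\Phi$. Define $y_i=\Phi^\top x_i/2$ if $\|\Phi^\top x_i\|_2\le2$, and $y_i=0$ if not. Compute $y_i$ only when column $i$ is sampled.

   (b) Run Algorithm 1 independently on $(x_i,y_i)$ and on $(y_i,y_i)$, each with parameters $\epsilon/2,\rho$. Let $\tilde W$ be twice the first result, and let $\tilde M$ be four times the symmetric part of the second.

   (c) Output $(\tilde W,\tilde M)$, representing $\tilde C=\tilde W(\tilde M+2\tau I)^{-1}\tilde W^\top$. The inverse exists almost surely.

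---

We begin with privacy. Suppose all entries of $x$ have magnitude $d^{-1/2}$. One sampled copy of $xx^\top$ then consists of about $2d$ scattered entries of magnitude $1/2$, before division by $\rho$. Its Frobenius norm is of order $\sqrt d$ rather than one. A Lipschitz bound on the log-density of the noise is too crude to handle this, so we use a more precise description.

**Lemma 4.** *Let $f$ be the density of $Z$. For every $z$ there is a random matrix $\Gamma$ such that, for every matrix $A$ and every $0\le\lambda\le t/2$,*

$$\frac{f(z-A)}{f(z)}=\mathbb E\exp\Big(\langle\Gamma,A\rangle-\frac{\|A\|_F^2}{2\sigma^2}\Big),\qquad\mathbb Ee^{\lambda\|\Gamma\|_2}\le e^{\lambda\epsilon/4}.$$

When we average over a record's sampled entries, the first-order term is $x^\top\Gamma y$, just as it would be without sampling. By (3), the second-order term is controlled by $\sum_ax(a)^2\sum_b\Gamma_{ab}^2\le\|\Gamma\|_2^2$. Neither term grows with the dimension. Appendix A turns this observation into the following guarantee.

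**Theorem 1.** *Algorithms 1 and 2 are $\epsilon$-differentially private.*

We turn to accuracy. The first step, proved in Appendix B, bounds the error of the basic routine.

**Lemma 5.** *Let $\ell=\log(e/\beta)$. With probability at least $1-\beta$, the output of Algorithm 1 satisfies*

$$\Big\|S+Z-\sum_{i=1}^nx_iy_i^\top\Big\|_2=O\Big(\frac{D+\ell}\epsilon+\sqrt{\frac{n\ell}\rho}\Big).$$

The next lemma shows that the inverse in step 3 does not amplify this error.

**Lemma 6.** *Let $C\succeq0$, $\Phi\in\mathbb R^{d\times m}$ and $B=C^{1/2}\Phi\Phi^\top C^{1/2}$. Suppose $\tilde M$ is symmetric, $\|\tilde W-C\Phi\|_2\le\tau$ and $\|\tilde M-\Phi^\top C\Phi\|_2\le\tau$. Then $\tilde C=\tilde W(\tilde M+2\tau I)^{-1}\tilde W^\top$ satisfies*

$$\|C-\tilde C\|_F\le10\tau\sqrt m+6\|C-B\|_F.$$

*If also $B+\tau I\succeq\frac12(C+\tau I)$, then $\|C-\tilde C\|_2\le16\tau$.*

*Proof.* Put $W=C\Phi$, $M=\Phi^\top C\Phi$, $E=\tilde W-W$, $H=(\tilde M+2\tau I)^{-1}$ and $Q=C^{1/2}(B+\tau I)^{-1}C^{1/2}$. Then $(M+3\tau I)^{-1}\preceq H\preceq(M+\tau I)^{-1}$, and

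$$\tilde C-C=(WHW^\top-C)+WHE^\top+EHW^\top+EHE^\top.$$

For $\lambda>0$ we have $C^{1/2}\Phi(M+\lambda I)^{-1}=(B+\lambda I)^{-1}C^{1/2}\Phi$, and hence

$$C-W(M+\lambda I)^{-1}W^\top=\lambda C^{1/2}(B+\lambda I)^{-1}C^{1/2}.$$

Taking $\lambda=\tau$ and $\lambda=3\tau$ gives $0\preceq C-WHW^\top\preceq3\tau Q$.

For the cross terms, let $U=W(M+\tau I)^{-1}$. Then

$$UU^\top=C^{1/2}(B+\tau I)^{-1}B(B+\tau I)^{-1}C^{1/2}\preceq Q.$$

Moreover $WH=U\big(I-(\tilde M-M+\tau I)H\big)$, and the last factor has spectral norm at most $3$. So $\|WHE^\top\|\le3\tau\|U\|$ in both the spectral and the Frobenius norm. Finally, $EHE^\top$ has rank at most $m$ and spectral norm at most $\tau$.

Under the additional hypothesis $\|Q\|_2\le2$, so the spectral error is at most $(6+6\sqrt2+1)\tau\le16\tau$.

For the Frobenius bound, $U$ has rank at most $m$, so $\|U\|_F^2\le\sqrt m\|Q\|_F$. Thus $2\|U\|_F\le\sqrt m+\|Q\|_F$, and the error is at most $\tau(6\|Q\|_F+4\sqrt m)$. The matrix $Q$ has the same eigenvalues as $(B+\tau I)^{-1/2}C(B+\tau I)^{-1/2}$. Writing $C=B+(C-B)$ and using $\operatorname{rank}B\le m$ gives $\|Q\|_F\le\sqrt m+\|C-B\|_F/\tau$, which completes the proof. $\square$

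We can now state our main result. Step 1 of Algorithm 2 takes constant time, so the resource bounds concern the other two steps.

**Theorem 2.** *When $\epsilon n\ge d$, Algorithm 2 makes one pass, inspects at most $2\rho n$ columns in expectation, stores $O(\min\{d^2,s\epsilon n\})$ numbers, and runs in expected time*

$$O\left(s\Big(\epsilon+\frac{\epsilon^2n\log(e/\beta)}{d^2}\Big)\mathrm{nnz}(X)\right).$$

*For every input, it has the following accuracy.*

*(a) With $s=1$ and $\beta=10^{-3}$, with probability at least $0.99$,*

$$\|C-\tilde C\|_F=O\left(\min\Big\{n,\ \sqrt{nd/\epsilon},\ d^{3/2}/\epsilon\Big\}\right).$$

*(b) With $s=\lceil10^4\log^3(end/\beta)\rceil$, with probability at least $1-\beta$,*

$$\|C-\tilde C\|_2\le16\tau=O\Big(\frac{d+\log(1/\beta)}\epsilon\Big).$$

Soft thresholding, also used by d'Orsi et al. [2026], converts part (b) into a bound that adapts to the spectrum.

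**Corollary 1.** *In the setting of Theorem 2(b), obtain $\hat C$ by replacing each eigenvalue $\mu$ of $\tilde C$ by $\max\{\mu-16\tau,0\}$. This takes $O(s\epsilon nd)$ further time. With probability at least $1-\beta$, simultaneously for all $1\le p<\infty$,*

$$\|C-\hat C\|_{S_p}\le\Big(2\sum_{i=1}^d\min\{\lambda_i(C),32\tau\}^p\Big)^{1/p}.$$

### 3.1 Comparison of Bounds

Throughout this section $\epsilon\le1$ and $\beta$ is constant.

**Comparison to Amin et al. [2019].** Since $\min\{a,b\}^2\le ab$, Corollary 1 gives Frobenius error $O(\sqrt{\sum_id\lambda_i(C)/\epsilon})$. This is the first term of (1) with the whole budget in place of each $\epsilon_i$, and without logarithms. By Cauchy–Schwarz, that term is at least $\sqrt{d/\epsilon}\sum_i\sqrt{\lambda_i(C)}$ under any allocation, which is larger by a factor of $\sqrt d$ for a flat spectrum. Their algorithm also forms $C$ and then performs $d$ rounds of sampling and projection.

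**Comparison to d'Orsi et al. [2026].** In our normalization, their Theorems 1.2 and 1.3 show that the optimal Schatten-$p$ error over data with $\operatorname{tr}C\le T$ is of order

$$\min\big\{d^{1+1/p}/\epsilon,\ (d/\epsilon)^{1-1/p}T^{1/p},\ T\big\}.$$

Corollary 1 implies all three bounds. Its thresholding argument would apply equally to their noisy matrix, so our improvement over their result lies in the cost. For $n\le d^2/\epsilon$, we obtain the worst-case Frobenius rate in time $O(\epsilon\,\mathrm{nnz}(X))$ and all of these rates in time $\tilde O(\epsilon nd)$. For example, take constant $\epsilon$ and $n=d^2$ dense columns. The input has size $d^3$, forming $C$ by the standard method takes $\Theta(d^4)$ operations, and Theorem 2(a) takes $O(d^3)$ in total.

For $n\gg d^2/\epsilon^2$ our running time is no longer linear, and eventually it is better to compute $C$ exactly. Privacy then adds only linear time in the size of $C$.

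**Corollary 2.** *Let $Z$ be the noise of Algorithm 1 with $d_1=d_2=d$. Given $C$, the symmetric part of $C+Z$ can be computed in expected time $O(d^2)$. It is $\epsilon$-differentially private and has spectral error $O((d+\log(1/\beta))/\epsilon)$ with probability at least $1-\beta$.*

### 3.2 Sampling the Entries

We now prove the resource bounds in Theorem 2. To generate the $\xi_i$, run a Poisson process of rate $\rho$ on $[0,n]$ using exponential gaps, and count its points in each interval $(i-1,i]$. This lists the sampled columns in increasing order in expected time $O(1+\rho n)$. The two runs in step 3 can share one pass.

Consider a sampled pair $(x,y)$ with multiplicity $\xi$ and supports $I_x,I_y$. We draw two batches of independent positions $(a,b)$:

- a batch of size $\mathrm{Poi}(\xi\|x\|_2^2|I_y|)$, with $a$ drawn proportionally to $x(a)^2$ and $b$ uniform in $I_y$;
- a batch of size $\mathrm{Poi}(\xi\|y\|_2^2|I_x|)$, with $a$ uniform in $I_x$ and $b$ drawn proportionally to $y(b)^2$.

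By Poisson splitting, the resulting counts are independent with laws $\mathrm{Poi}(\xi(x(a)^2+y(b)^2))$, as required. Alias tables take linear time to build and constant time per draw [Vose, 1991], and each draw is added to $S$ at once. The expected cost is $O(\xi(1+|I_x|+|I_y|))$.

Computing $y_i$ takes $O(s)$ operations per nonzero entry of $x_i$, and this also bounds its support size. All sampling therefore takes expected time $O(s\rho\,\mathrm{nnz}(X))$.

Since $\mathbb EJ<1$, the noise takes expected time $O(d_1d_2)$. The noise, the accumulators and the sketch thus need $O(d\min\{d,m\})$ time and storage. When $\epsilon n\ge d$ we have $k\le2\epsilon n/d$, so $dm\le2s\epsilon n\le2s\rho\,\mathrm{nnz}(X)$. This proves the stated bounds.

## 4 A Lower Bound on Reading the Data

Without privacy, the rescaled covariance of $k=\lceil\epsilon n/d\rceil$ independently sampled columns has root mean square Frobenius error at most $n/\sqrt k\le\sqrt{nd/\epsilon}$. For $d\le\epsilon n\le d^2$, Theorem 2(a) inspects about $d$ times as many columns. We show that privacy forces this. A column counts as inspected if the algorithm accesses any information about it, and accesses may be adaptive.

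**Theorem 3.** *For every $A\ge1$ there is $c>0$ with the following property. Let $\epsilon\le1$ and $d/c\le\epsilon n\le d^2$. Suppose an $\epsilon$-differentially private algorithm has Frobenius error at most $A\sqrt{nd/\epsilon}$ with probability at least $2/3$ on every input. Then on some input it inspects at least $c\epsilon n$ columns in expectation.*

*Proof.* There is an absolute $c_0\in(0,1]$ such that, for $1\le r\le d/2$, there exist at least $e^{rd}$ orthogonal projections of rank $r$ at pairwise Frobenius distance at least $c_0\sqrt r$. This follows from the metric entropy of the Grassmannian [Pajor, 1998], which gives at least $(c'/\delta)^{r(d-r)}$ projections at separation $\delta\sqrt r$ for an absolute $c'>0$.

Let $a=c_0^2/(32A^2)$ and $r=\lfloor a\epsilon n/d\rfloor$. If $c\le a/16$, then $16\le r\le\min\{d/2,n\}$ and $rd\ge a\epsilon n/2$.

For each projection $P$ in the family, let $X_P$ contain $\lfloor n/r\rfloor$ copies of an orthonormal basis of its range, padded with zero columns. The covariance matrices of these datasets are at pairwise distance at least $c_0n/(2\sqrt r)>2A\sqrt{nd/\epsilon}$. Hence the sets $\mathcal O_P$ of accurate answers are disjoint.

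Suppose the algorithm $\mathcal A$ inspects at most $q$ columns in expectation on every input. By Markov's inequality, with probability at least $1/2$ its run on $X_P$ inspects at most $6q$ columns and answers in $\mathcal O_P$.

Form $X'_P$ by keeping each column independently with probability $\theta=a/8$ and zeroing the others. Run $\mathcal A$ on $X_P$ and $X'_P$ with the same random choices. The runs agree whenever every column inspected in the first run was kept. Therefore

$$\Pr(\mathcal A(X'_P)\in\mathcal O_P)\ge\theta^{6q}/2.$$

On the other hand, $X'_P$ differs from the zero matrix only in kept columns. Applying privacy once for each of them and averaging gives

$$\Pr(\mathcal A(X'_P)\in\mathcal O_P)\le\big(1+\theta(e^\epsilon-1)\big)^n\Pr(\mathcal A(0)\in\mathcal O_P)\le e^{2\theta\epsilon n}\Pr(\mathcal A(0)\in\mathcal O_P).$$

Summing over $P$ yields $e^{rd}\theta^{6q}/2\le e^{2\theta\epsilon n}\le e^{rd/2}$. Thus $6q\log(1/\theta)\ge rd/2-\log2\ge a\epsilon n/8$, and the claim follows with $c=a/(48\log(8/a))$. $\square$

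## 5 Conclusion

For $n\le d^2/\epsilon$, optimal covariance estimation under pure differential privacy needs only an $O(\epsilon)$ fraction of the records and constant expected work per nonzero entry read. Once $\epsilon n$ exceeds a large multiple of $d$, this fraction cannot be reduced by more than a constant. The results are theoretical, and we have not optimized the constants.

Two questions remain. Theorem 3 counts records, so it leaves room for algorithms that read only part of each record. We also do not know whether the optimal error can be reached in linear time when $n\gg d^2/\epsilon^2$.

## A Proofs for Privacy

We start with the noise. The first identity in Lemma 4 is the Gaussian tilting identity behind Tweedie's formula [Efron, 2011]. The moment bound uses spherical caps, as does the utility analysis of Amin et al. [2019].

*Proof of Lemma 4.* Let $\varphi$ be the density of $G$ and let $R=Z-G$. Then $f(z)=\mathbb E\varphi(z-R)$ is positive and finite everywhere. Fix $z$, reweight the law of $R$ by $\varphi(z-R)/f(z)$, and let $\Gamma=(z-R)/\sigma^2$ under the new law. The first claim follows from

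$$\varphi(g-A)=\varphi(g)\exp\big(\langle g,A\rangle/\sigma^2-\|A\|_F^2/(2\sigma^2)\big).$$

The event $J\ge1$ has probability $e^{-D}$. Conditionally on it, the original $R$ is distributed as an unconditioned copy of $R$ plus an independent term $tuw^\top$. Hence

$$f(z)\ge e^{-D}\,\mathbb E_{u,w}f(z-tuw^\top).$$

Since $t^2/\sigma^2=D$, the first claim gives $\mathbb E_\Gamma\mathbb E_{u,w}\exp(t\,u^\top\Gamma w)\le e^{3D/2}$.

Fix $\Gamma$ and its top singular vectors $u_*,w_*$. If $\|u-u_*\|_2\le1/4$ and $\|w-w_*\|_2\le1/4$, then $u^\top\Gamma w\ge\|\Gamma\|_2/2$. The unit sphere in $\mathbb R^j$ is covered by $9^j$ caps of radius $1/4$, so this event has probability at least $9^{-D}$. It follows that

$$\mathbb Ee^{t\|\Gamma\|_2/2}\le9^De^{3D/2}\le e^{4D}=e^{(t/2)\epsilon/4}.$$

Jensen's inequality extends the bound to all $0\le\lambda\le t/2$. $\square$

*Proof of Theorem 1.* Fix one pair $(x,y)$ and drop the index $i$. Let $Y$ be its random contribution to $S$. We will show that, for every $z$,

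$$e^{-\epsilon/2}f(z)\le\mathbb Ef(z-Y)\le e^{\epsilon/2}f(z).\tag{4}$$

We first study a single sampled entry. Let $A_{ab}=v_{ab}e_ae_b^\top/\rho$ and $h=\epsilon/(4\rho)\le1/4$, and define

$$\Delta(z)=\sum_{a,b}r_{ab}\Big(\frac{f(z-A_{ab})}{f(z)}-1\Big),$$

where the sum runs over positions with $x(a)y(b)\neq0$. Take $\Gamma$ from Lemma 4, and put $g=\|\Gamma\|_2/\rho$ and $c_{ab}=\langle\Gamma,A_{ab}\rangle$. As $2/\rho\le t/2$, we have $\mathbb Ee^{2g}\le e^{2h}$, and therefore $\mathbb Eg\le h$. By (3),

$$\Big|\sum r_{ab}c_{ab}\Big|=\frac{|x^\top\Gamma y|}\rho\le g,\qquad|c_{ab}|\le\frac g2,\qquad\sum r_{ab}c_{ab}^2\le\frac1{\rho^2}\sum_ax(a)^2\sum_b\Gamma_{ab}^2\le g^2.$$

For an upper bound, discard the negative quadratic term in Lemma 4 and use $e^c-1\le c+c^2e^{|c|}/2$. Together with $g\le\sinh g$ and $h\le1/4$, this gives

$$\Delta(z)\le\mathbb E\big[g+\tfrac12g^2e^{g/2}\big]\le\mathbb E[ge^g]\le\frac{\mathbb Ee^{2g}-1}2\le\frac{e^{2h}-1}2\le\frac{3h}2.$$

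For a lower bound, use $e^c-1\ge c$ and $\sum r_{ab}v_{ab}^2\le D$:

$$\Delta(z)\ge-\mathbb Eg-\frac D{2\rho^2\sigma^2}\ge-h-\frac{h^2}{128}\ge-\frac{3h}2.$$

Thus $|\Delta(z)|\le\eta$ for every $z$, where $\eta=3\epsilon/(8\rho)\le3/8$.

Add the zero matrix to the list of the $A_{ab}$, with rate one. This changes neither $\Delta$ nor $Y$, and the total rate $r$ now exceeds $\eta$. If $A$ is drawn from the list with probability proportional to its rate, then for every $z$,

$$(1-\eta/r)f(z)\le\mathbb Ef(z-A)\le(1+\eta/r)f(z).$$

Given $\xi$, the matrix $Y$ is a sum of $\mathrm{Poi}(\xi r)$ independent copies of $A$. Iterating the last display and averaging over the number of copies gives

$$e^{-\xi\eta}f(z)\le\mathbb E[f(z-Y)\mid\xi]\le e^{\xi\eta}f(z).$$

Now $\mathbb Ee^{\pm\xi\eta}=\exp(\rho(e^{\pm\eta}-1))$ and $\rho|e^{\pm\eta}-1|\le\frac43\rho\eta=\epsilon/2$. This proves (4).

The contributions of the other pairs are independent of $Y$. Averaging (4) over them shows that the output density is everywhere within a factor $e^{\epsilon/2}$ of the density obtained by omitting this pair. Two neighboring inputs share that reference density, so Algorithm 1 is $\epsilon$-differentially private.

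In Algorithm 2, the choice of step and the sketch $\Phi$ do not depend on the data. Given $\Phi$, the $i$-th pair in each call depends only on $x_i$ and has norms at most one. Composition and post-processing complete the proof. $\square$

## B Proofs for Covariance Estimation

*Proof of Lemma 5.* Let $\gamma=\log(5/\beta)=O(\ell)$. We use five estimates, each failing with probability at most $e^{-\gamma}$. Put

$$P=\sum_ix_iy_i^\top,\qquad P_\xi=\frac1\rho\sum_i\xi_ix_iy_i^\top,\qquad\Xi=\sum_i\xi_i.$$

First, $\mathbb E\|P_\xi-P\|_F^2\le n/\rho$. Lemma 2 with $R=1/\rho$ and $V=n/\rho$ gives

$$\|P_\xi-P\|_2=O\big(\sqrt{n\gamma/\rho}+\gamma/\rho\big).$$

Second, $\mathbb Ee^\Xi=e^{(e-1)\rho n}$, so Markov's inequality gives $\Xi\le2\rho n+\gamma$.

Third, condition on all the $\xi_i$. The matrix $Y=\rho(S-P_\xi)$ has independent centered entries $Y_{ab}=\sum_i(N_{iab}-\xi_ir_{iab})v_{iab}$. Let $\alpha_a=\sum_i\xi_ix_i(a)^2$ and $\alpha'_b=\sum_i\xi_iy_i(b)^2$. Each of these sequences sums to at most $\Xi$. By (3),

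$$V_{ab}:=\mathbb EY_{ab}^2\le\min\{\alpha_a,\alpha'_b\},$$

so every row and column of $(V_{ab})$ sums to at most $\Xi$. The fourth cumulant of $Y_{ab}$ is $\sum_i\xi_ir_{iab}v_{iab}^4\le V_{ab}$. Hence

$$\sum_{a,b}\mathbb EY_{ab}^4\le\sum_{a,b}(3\alpha_a\alpha'_b+V_{ab})\le3\Xi^2+D\Xi.$$

Lemma 1 gives $\mathbb E\|Y\|_2=O(\sqrt\Xi+\sqrt D)$. Since $\sum_{a,b}V_{ab}u(a)^2w(b)^2\le\Xi$ for unit vectors $u,w$, Lemma 2 applies with $R=1/2$ and $V=\Xi$. Using the bound on $\Xi$, we get

$$\|S-P_\xi\|_2=O\Big(\frac{\sqrt{\Xi\gamma}+\sqrt D+\gamma}\rho\Big)=O\Big(\sqrt{\frac{n\gamma}\rho}+\frac{\sqrt D+\gamma}\rho\Big).$$

The last two estimates are $\|G\|_2\le\sigma(\sqrt{2D}+\sqrt{2\gamma})$ and $J\le\gamma/D$. Together they give

$$\|Z\|_2=O\big((D+\gamma)/\epsilon\big).\tag{5}$$

Adding the three errors and using $\rho\ge\epsilon$ proves the lemma. $\square$

We next need two properties of the sketch. The first is standard. The second is a form of approximate matrix multiplication in terms of stable rank [Cohen et al., 2016], which we prove in the version needed here.

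**Lemma 7.** *Let $\Phi$ be an $(s,k)$-sketch with $sk\le d$.*

*(a) If $s=1$ and $\|x\|_2,\|x'\|_2\le1$, then $\mathbb E\big(x^\top(\Phi\Phi^\top-I)x'\big)^2\le2/k$.*

*(b) Let $L\ge\log(ed)$ and $s\ge10^4L^3$. If $A$ is symmetric, $\|A\|_2\le1$ and $\|A\|_F^2\le k$, then $\|A(\Phi\Phi^\top-I)A\|_2\le1/2$ with probability at least $1-e^{-2L}$.*

*Proof.* (a) The matrix $\Phi\Phi^\top-I$ has zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/k$. The expectation is therefore

$$\frac1k\sum_{a<b}\big(x(a)x'(b)+x(b)x'(a)\big)^2\le\frac2k.$$

(b) The matrix $A\Phi_j$ is a sum of $d$ independent centered matrices of norm at most one, one for each row of $\Phi_j$. The two variance matrices in Lemma 3 are $A^2$ and $(\|A\|_F^2/k)I$, both of norm at most one. Hence

$$\Pr(\|A\Phi_j\|_2>8L)\le2de^{-6L}\le e^{-5L}.$$

Let $T_j=A\Phi_j\Phi_j^\top A$, $R=64L^2$ and $T'_j=T_j\mathbf 1\{\|T_j\|_2\le R\}$. We have $\mathbb ET_j=A^2$ and always $\|T_j\|_2\le d$. Therefore $\|\mathbb ET'_j-A^2\|_2\le de^{-5L}\le1/4$.

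Also $\|T'_j-\mathbb ET'_j\|_2\le R$ and $\mathbb E(T'_j)^2\preceq RA^2\preceq RI$. A second application of Lemma 3 gives

$$\Pr\Big(\Big\|\frac1s\sum_j(T'_j-\mathbb ET'_j)\Big\|_2\ge\frac14\Big)\le2d\,e^{-s/(35R)}\le e^{-3L}.$$

With probability at least $1-se^{-5L}\ge1-e^{-4L}$, we have $T'_j=T_j$ for all $j$. Since $A\Phi\Phi^\top A=s^{-1}\sum_jT_j$ and $e^{-3L}+e^{-4L}\le e^{-2L}$, the claim follows. $\square$

*Proof of Theorem 2.* The resource bounds were proved in Section 3.2.

Every call to Algorithm 1 has $D\le2d$ and $\sqrt{n\ell/\rho}\le d/\epsilon$. By Lemma 5, we can fix an absolute constant $K$ such that each call has spectral error at most $\tau/4$ with probability at least $1-\beta/3$. In step 3 this holds conditionally on any $\Phi$. Assume that all calls succeed. Taking the symmetric part does not increase the distance to a symmetric target.

*Step 1.* The error in either norm is at most $n<d/\epsilon\le\tau$, and $n$ is the smallest term in (2). Both claims hold.

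*Step 2.* The spectral error is at most $\tau$, which proves (b). In (a), the Frobenius error is at most $\tau\sqrt d=O(d^{3/2}/\epsilon)$. Here $d\le k\le2\epsilon n/d$ and $d\le\epsilon n$, so $d^{3/2}/\epsilon\le\sqrt{2nd/\epsilon}\le\sqrt2\,n$. This proves (a).

*Step 3, part (a).* Let $X'$ consist of the columns with $\|\Phi^\top x_i\|_2\le2$, and let $C'=X'X'^\top$. Then $\tilde W$ and $\tilde M$ are within $\tau$ of $C'\Phi$ and $\Phi^\top C'\Phi$ in spectral norm. Write $F=\Phi\Phi^\top-I$. We have

$$\|C'^{1/2}FC'^{1/2}\|_F=\|X'^\top FX'\|_F\le\|X^\top FX\|_F.$$

The equality holds because both squares equal $\operatorname{tr}(FC'FC')$. The inequality holds because $X'^\top FX'$ is a submatrix of $X^\top FX$. If $n_0$ columns were discarded, Lemma 6 applied to $C'$ gives

$$\|C-\tilde C\|_F\le n_0+10\tau\sqrt k+6\|X^\top FX\|_F.$$

By Lemma 7(a), $\mathbb E\|X^\top FX\|_F^2\le2n^2/k$. A discarded column has $x_i^\top Fx_i>3$, so the same lemma gives $\mathbb En_0\le2n/(9k)$. By Markov's inequality, each of $n_0$ and $\|X^\top FX\|_F$ is $O(n/\sqrt k)$ except with probability $0.004$.

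Since $\epsilon n/d\le k\le2\epsilon n/d$, the error is $O(\sqrt{nd/\epsilon})$ with probability at least $0.99$. In this step $d\le\epsilon n<d^2$, so this is the smallest term in (2).

*Step 3, part (b).* Apply Lemma 7(b) with $L=\log(end/\beta)$ to $x_ix_i^\top/\|x_i\|_2^2$ for each nonzero column, and to $A=C^{1/2}(C+\tau I)^{-1/2}$. The last matrix qualifies because $\|A\|_F^2\le n/\tau\le k$. The total failure probability is at most $(n+1)e^{-2L}\le\beta/3$.

The first family of events gives $\|\Phi^\top x_i\|_2^2\le3/2$, so no column is discarded. The last event gives $B-C\succeq-\frac12(C+\tau I)$, which is the additional hypothesis of Lemma 6. Hence $\|C-\tilde C\|_2\le16\tau$ with probability at least $1-\beta$. $\square$

*Proof of Corollary 1.* Assume $\|C-\tilde C\|_2\le16\tau$. By Weyl's inequality, $\lambda_i(\hat C)\le\lambda_i(C)$ and every eigenvalue of $\tilde C$ is at least $-16\tau$. Thresholding therefore moves each eigenvalue by at most $16\tau$, and $\|C-\hat C\|_2\le32\tau$.

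Since $C-\hat C\preceq C$ and $\hat C-C\preceq\hat C$, the $i$-th largest eigenvalue of either difference is at most $\min\{\lambda_i(C),32\tau\}$. Summing the $p$-th powers of the positive eigenvalues of both differences gives the bound.

For the running time, nothing is needed after step 1. After step 2, one eigendecomposition takes $O(d^3)$ time. After step 3, a QR factorization of $\tilde W$ reduces the computation to an $m\times m$ problem, and writing out $\hat C$ takes $O(d^2m)$ time. In both cases the cost is $O(d^2\min\{d,m\})=O(s\epsilon nd)$. $\square$

*Proof of Corollary 2.* Since $\langle\Gamma,A\rangle\le\|\Gamma\|_2\|A\|_*$, Lemma 4 gives $f(z-A)\le e^{\epsilon\|A\|_*/4}f(z)$ whenever $\|A\|_*\le t/2$. Splitting $A$ into equal pieces extends this to every $A$. Neighboring covariance matrices differ by at most $2$ in nuclear norm, so the release is private. The error bound is (5), and the time to draw $Z$ was bounded in Section 3.2. $\square$
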